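\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{{\bf Proof }}{\hfill$\Box$\par}
\newcommand{\test}[1]{[\![#1]\!]}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Tight Bounds on the Number of Thresholds in Optimal Robust Data Center Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
A data center with $B$ blocks of $M$ servers has $(M+1)^B$ configurations, and threshold policies are meant to spare the controller from treating them one by one.
We determine how much they can save in the finite-horizon model of Weng et al., for fixed $B$, integer server counts, identical servers, one job class, linear energy costs and finite uncertainty sets.
Let $d=0$ for one block, $d=1$ for two blocks with known transitions, and $d=B$ in all other cases.
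In the worst case an exactly optimal decision rule needs $\Theta(M^d)$ thresholds, which refutes the claim that $2^B$ suffice.
The optimal cost can be computed to any given number of bits in time $M^d$ times a polynomial in the input size and that number.
For $B\ge2$, this exponent is optimal under the Strong Exponential Time Hypothesis.
The lower bounds hold with convex service costs and a single constant switching cost. They use time-varying prices and loads.
\end{quote}
\noindent\textbf{\textit{Keywords:}} data center control, robust Markov decision process, threshold policy, lower bound
\end{abstract}

\section{Introduction}

Idle servers waste electricity, while too few active servers delay jobs.
Weng, Qiu, Costanzo, Yin and Sinopoli \cite{W} model this trade-off as a robust Markov Decision Process (MDP) with $B$ blocks of servers.
Their Theorem~1 states that, under a convexity assumption, an optimal controller either does nothing or moves to one of $2^B$ thresholds, which depend on the time and the load mode.
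Their algorithm still enumerates all configurations.
Under stronger assumptions, they reduce its exponent from the number of blocks to the number of server types.
It is natural to ask how few thresholds, and how small an exponent, are possible.

Related structural results are known in other domains.
For real-valued capacities, Eberly and Van Mieghem \cite{EV} showed that optimal policies stay put inside a region and otherwise move to its boundary.
For integer states, such results usually rest on discrete convexity \cite{Ko,Mu,Zi}.
For deterministic loads, Albers and Quedenfeld solved the one-block problem in time logarithmic in the block size \cite{AQ1}, and the heterogeneous problem by a shortest path through the grid of configurations \cite{AQ2}.
For Markovian requests, Coester and Tudose \cite{CT} compute nearly optimal policies in time polynomial in the number of configurations.

On the negative side, Halman et al.\ \cite{H} proved that single-item stochastic inventory control is \#P-hard.
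Papadimitriou and Tsitsiklis \cite{PT} proved that controlling queueing networks of unbounded size is EXP-complete.
These results do not determine an exponent in fixed dimension.
The lower bounds of Chow and Tsitsiklis \cite{ChT} and of Halman and Nannicini \cite{HN} hold in fixed dimension, but for problem data hidden behind an oracle.

In this paper, we answer both questions for $B$ blocks of $M$ identical servers and one job class, over a finite horizon and with the explicit queueing cost of \cite{W}.
The answers share the exponent
\begin{equation}\label{eq:d}
d=\begin{cases}
0&\text{if }B=1,\\
1&\text{if $B=2$ and the transitions are known},\\
2&\text{if $B=2$ and the transitions are uncertain},\\
B&\text{if $B\ge3$, with known or uncertain transitions}.
\end{cases}
\end{equation}
An optimal rule needs $\Theta(M^d)$ thresholds in the worst case (Theorem~\ref{thm:count}).
Hence Theorem~1 of \cite{W} is false for every $B\ge2$.
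The optimal cost can be computed to high precision in time $M^d$, up to polynomial factors (Theorem~\ref{thm:alg}).
For $B\ge2$, a smaller exponent would refute the Strong Exponential Time Hypothesis (Theorem~\ref{thm:seth}).

Thus, in the worst case, threshold structure saves one dimension in the first two cases and none in the others.
With three blocks, for instance, the only optimal action may be to switch off one server exactly when the last block has an odd number of servers on.
This also excludes switching surfaces as a repair of the threshold theorem.
We know of no earlier tight bounds of either kind for this problem.

\section{Background and Problem Definition}

We first specialize the model of \cite{W}, and then define how thresholds are counted.

\subsection{Data Center Control}

The number of blocks $B$ and a rational discount factor $\gamma\in(0,1)$ are fixed.
A configuration is a vector $x\in\{0,\dots,M\}^B$, and $s(x)=\sum_bx_b$ is its total.
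There is one job class. All service rates and the quality-of-service weight equal one.

If a fraction $Q_b$ of the arrival rate $\lambda$ goes to block $b$, the service cost of \cite{W} is $\sum_bx_b\,\phi(\lambda Q_b/x_b)$, where $\phi(u)=u/(1-u)$ on $[0,1)$.
A block that receives no jobs contributes zero, even if it is empty.
This cost is a sum of perspectives of a convex function.
It is therefore convex in $(x,Q)$, as Theorem~1 of \cite{W} requires.
By Jensen's inequality, proportional routing is optimal. With $s=s(x)$, it costs
\[
q(s,\lambda)=\frac{\lambda s}{s-\lambda}=\lambda+\frac{\lambda^2}{s-\lambda}\qquad(s>\lambda).
\]
We have $q(s,0)=0$, and we put $q(s,\lambda)=\infty$ if $\lambda>0$ and $s\le\lambda$.
All rates are assumed to be below $BM$.

In slot $t\in\{1,\dots,h\}$, an active server of block $b$ costs $E_b(t)\ge0$.
Switching a server on or off costs $c_b^+(t)\ge0$ or $c_b^-(t)\ge0$.
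We write $c_t(a-x)$ for the switching cost from $x$ to $a$.

\subsection{Robust MDP}

The controller observes a mode $\theta$ and chooses the next configuration $a$.
Nature then chooses the law of the next mode $\theta'$ from a finite list $\mathcal P_t^\theta$.
The mode $\theta'$ emits a rate from a given finitely supported law, which may depend on $t$.
The transitions are \emph{known} if every list has one element.
With $V_{h+1}=0$, the Bellman equations are
\begin{align}
V_t(x,\theta)&=\min_a\{c_t(a-x)+W_t(a,\theta)\},\label{eq:V}\\
W_t(a,\theta)&=E(t)\cdot a+\max_{P\in\mathcal P^\theta_t}\sum_{\theta'}P(\theta')
\big(\mathbb E[q(s(a),\lambda)\mid\theta']+\gamma V_{t+1}(a,\theta')\big).\label{eq:W}
\end{align}
These are the equations of \cite{W} after removing the already determined cost of the current slot and dividing by $\gamma$.
Our switching costs are accordingly theirs divided by $\gamma$.
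The input lists the data of every slot and mode, with $M$ and all rational numbers in binary.

\subsection{Threshold Policy}

Fix $t$ and $\theta$.
A decision rule $\delta$ is \emph{optimal} if $\delta(x)$ attains the minimum in (\ref{eq:V}) for every $x$.
Its \emph{thresholds} are the configurations $\delta(x)$ with $\delta(x)\ne x$.
The rules of \cite{W} have at most $2^B$ thresholds.
Our count places no restriction on how a threshold is selected.

\begin{example}\label{ex}
Take $B=2$, $M=6$, one slot, $\lambda=4$, prices $(4,3)$ and unit switching costs.
From $(i,0)$, action $a$ costs $|a_1-i|+4s(a)+q(s(a),4)$.
For $0\le i\le5$, its unique minimizer is $(i,6-i)$.
At least six thresholds are needed, although $2^B=4$.
\end{example}

The last case of the proof in \cite{W} overlooks such actions, which move some blocks and hold others.
There is also a second obstacle: minimization over integer actions need not preserve convexity.
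We now show how far this can go.

\section{Non-Optimality of Threshold Policies}

In Sections~\ref{sec:excess}--\ref{sec:digits}, $B\ge2$ and all switching costs equal one.
We build instances whose value functions evaluate expressions made of sums, minima and maxima.

\subsection{Excess Cost}\label{sec:excess}

A \emph{scenario graph} has one layer of nodes per slot.
A node $v$ has a rate $\lambda_v$ and, except in the last layer, a list $P_v^1,P_v^2,\dots$ of laws on its successors.
Its value in layer $t$ is
\begin{equation}\label{eq:graph}
V_v(x)=\min_a\Big\{\|a-x\|_1+E(t)\cdot a+q(s(a),\lambda_v)+\gamma\max_l\sum_wP^l_v(w)V_w(a)\Big\},
\end{equation}
where sums over successors are zero in the last layer.
This is an instance of (\ref{eq:V})--(\ref{eq:W}).
Its modes are the edges of the graph, with dummy edges before the first layer and after the last.
Mode $(u,v)$ emits $\lambda_u$ and is followed by $(v,w)$ according to one of the laws $P_v^l$.

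We rewrite (\ref{eq:graph}) using a linear potential, as in reward shaping \cite{Ng}.
Give each slot a \emph{base price} $\bar E(t)$ and \emph{offsets} $p_b(t)$, with $p_b(h+1)=0$.
Give each node a \emph{level} $\pi_v$, in such a way that $\bar\pi_v=\sum_wP^l_v(w)\pi_w$ does not depend on $l$.
Define
\begin{align}
E_b(t)&=\bar E(t)-p_b(t)+\gamma p_b(t+1),\label{eq:price}\\
\Pi_{v,b}&=p_b(t)+\pi_v,\qquad\alpha_v=\bar E(t)+\pi_v-\gamma\bar\pi_v.\nonumber
\end{align}
Let $k_v$ be the minimum of $\alpha_vs+q(s,\lambda_v)$ over $s\in\{0,\dots,BM\}$, and put
\[
g_v(s)=\alpha_vs+q(s,\lambda_v)-k_v,\qquad K_v=k_v+\gamma\sum_wP^1_v(w)K_w.
\]
The \emph{excess} at $v$ is $G_v(x)=V_v(x)+\Pi_v\cdot x-K_v$.
Since $E_b(t)-\gamma(p_b(t+1)+\bar\pi_v)=\alpha_v-\Pi_{v,b}$, substitution in (\ref{eq:graph}) gives
\begin{align}
G_v(x)&=\min_a\big\{\|a-x\|_1-\Pi_v\cdot(a-x)+g_v(s(a))+\gamma\Psi_v(a)\big\},\label{eq:G}\\
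\Psi_v(a)&=\max_l\sum_w\big((P_v^l(w)-P_v^1(w))K_w+P_v^l(w)G_w(a)\big).\label{eq:Psi}
\end{align}
In (\ref{eq:G}), switching a server of block $b$ on costs $1-\Pi_{v,b}$, and switching it off costs $1+\Pi_{v,b}$.
We always keep $\Pi_v\in[-1,1]^B$.
Then $G_v\ge0$ and $\Psi_v\ge0$ by backward induction, using $l=1$ in (\ref{eq:Psi}).

We use two kinds of nodes.
A \emph{flat} node has $\alpha_v=\lambda_v=0$, so $g_v=0$.
A node \emph{pinned to $T$} has its rate chosen by the following lemma.

\begin{lem}\label{lem:pin}
Let $\alpha=\alpha_v>0$, and choose a rational $\rho>0$ with $|\rho^2-\alpha|\le\alpha/(4BM+4)$.
For $T\in\{0,\dots,BM\}$, the rate $\lambda_v=T\rho/(1+\rho)$ gives $g_v(T)=0$ and $g_v(s)\ge\alpha/(2BM+2)$ for $s\ne T$.
\end{lem}
\begin{proof}
The case $T=0$ is immediate.
Otherwise put $z=T-\lambda_v$, so that $\lambda_v=\rho z$ and $0<z\le BM$.
From $T$ to $T+1$, the function $\alpha s+q(s,\lambda_v)$ increases by $\alpha-\rho^2+\rho^2/(z+1)$.
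From $T$ to $T-1$, it increases by $\rho^2-\alpha+\rho^2/(z-1)$, or becomes infinite if $z\le1$.
As $\rho^2\ge3\alpha/4$, both increases are at least $\alpha/(2BM+2)$.
The claim follows by convexity.
\end{proof}

We always use the same $\rho$ for the same $\alpha$.

\subsection{Terms and Forms}

Let $S=\lfloor M/2\rfloor$ and $D=\{x\in\mathbb Z_{\ge0}^B:s(x)\le S\}$.
Write $\test{\varphi}$ for the function that is $0$ where $\varphi$ holds and $\infty$ elsewhere.
We define two classes of functions on $D$ recursively, in the spirit of expressibility for soft constraints \cite{Co}.
\begin{itemize}
\item The \emph{tests} $\test{s(x)\le c}$ and $\test{s(x)-x_j\ge c}$, for integers $0\le c\le S$, are \emph{terms}. So is $S-s(x)$.
\item If the $F_k$ are terms, then $\Phi=\max_l(c_l+\sum_kw_{lk}F_k)$ is a \emph{form}.
Here the $w_{lk}$ are nonnegative integers, the $c_l$ are integers, $c_1=0$, and $0\cdot\infty=0$.
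Each $l$ is a \emph{row}.
\item If $\Phi$ is a form, then $\min_{x_i}\Phi$ is a term. The minimum is over the values of $x_i$ that keep $x$ in $D$.
\end{itemize}
All values are nonnegative integers or $\infty$.
A description may use a previously defined term several times.
We call it \emph{plain} if all its forms have one row.
Put $\beta=1/(6B)$.

\begin{lem}\label{lem:real}
Given $M$ and forms $\Phi_1,\dots,\Phi_R$, one can build in polynomial time a rational $\kappa>0$ and a scenario graph with first layer $v_1,\dots,v_R$ having the following property.
For any rational $\eta\in(0,\beta)$, explicit prices in $(0,3)$ give
\[
G_{v_i}(x)=\min_a\{\mu(a-x)+\gamma\Psi_{v_i}(a)\},
\]
where:
\begin{enumerate}
\item $\mu$ charges $\eta$ for each server switched off in block $B$, and at least $\beta$ for each other switched server;
\item $\Psi_{v_i}=\kappa\Phi_i<\beta$ at the points of $D$ where $\Phi_i$ is finite, and $\Psi_{v_i}\ge\kappa$ at all other configurations.
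\end{enumerate}
The number of nodes is polynomial in $R$ and the number of terms.
For a plain description, the transitions are known.
\end{lem}
\begin{proof}
\emph{Calendar.}
Group the slots into rounds, each with positions $0,\dots,B$.
Assign the rounds to the blocks cyclically, starting with block $B$.
If minima are nested to depth $H$, use $BH+1$ rounds.
At position $0$, the assigned block has offset $-\beta$.
At position $j\ge1$, block $j$ has offset $\beta$.
All other offsets are zero.
The base price is $3\beta$ at positions $j\ge1$. At position $0$ it is $1-\beta+\gamma\pi^*$, where
\[
\pi^*=\tfrac13\big(2(1-\beta)+\gamma(1-\beta)-3\beta\big)\in(0,1).
\]
By (\ref{eq:price}), all prices lie in $[\beta,3)$.

\emph{Paths.}
A \emph{$(j,T)$-path} starts at position $1$ of a round and has deterministic transitions.
Its node at position $j$ has level $1-\beta$.
Each earlier node has level $\gamma\pi-3\beta$, where $\pi$ is the level of its successor.
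These earlier levels lie in $[-1/2,1-4\beta]$ and give $\alpha=0$, so we make those nodes flat.
All later nodes have level $0$.
The node at position $j$ and all later nodes have $\alpha\ge3\beta$, and we pin them to $T$.

Switching on in block $j$ is free at position $j$ of the starting round.
Every other switch on the path costs at least $\beta$, and missing a pinned total costs at least $\beta/(BM+1)$.
Call these events \emph{violations}.
After discounting, each costs at least $\Delta=\gamma^h\beta/(BM+1)$.
The only behavior without a violation is to raise $x_j$ until the total is $T$, if this is possible, and then to hold.

\emph{Infinite values.}
Let $Z$ exceed by at least one the sum of all $|c_l|$ in the description plus an upper bound on all finite values of its terms and forms.
A polynomial number of bits suffices.
Write $\hat F$ for any function obtained from $F$ by replacing the infinite values of the tests by numbers at least $Z$, possibly depending on the point and the occurrence.
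A replaced value that propagates through the description loses at most the sum of the $|c_l|$.
It therefore stays above every finite value.
By induction, $\hat F=F$ where $F$ is finite, and $\hat F\ge1$ elsewhere.

For each term $F$ and each round in which it is needed, we now build a \emph{branch} starting at position $1$.
Its first node will have excess $\kappa_F\hat F$ on $D$, for a known $\kappa_F>0$.

\emph{Basic terms.}
For $\test{s(x)\le c}$, use a $(1,c)$-path running to the horizon.
For $\test{s(x)-x_j\ge c}$, use a $(j,M+c)$-path: the required new value of $x_j$ is at most $M$ exactly when the test holds.
In both cases the excess on $D$ is $0$ if the test holds, and lies in $[\Delta,2BM]$ otherwise.
Take $\kappa_F=\Delta/Z$.

For $S-s(x)$, use a $(1,S)$-path whose first level is lowered by $\kappa_F=\Delta/(S+1)$.
Its first node still has $\alpha\ge3\beta$ and is pinned to $S$.
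Raising $x_1$ now costs $\kappa_F(S-s(x))<\Delta$, so it remains optimal.

\emph{Forms.}
A form $\Phi=\max_l(c_l+\sum_kw_{lk}F_k)$ is attached to a flat node $v$ at position $0$, of level $-1+\beta$.
Its successors are the branches of the $F_k$ and three \emph{balancing} paths, of types $(1,S)$, $(1,M)$ and $(2,M)$, which run to the horizon.
The balancing paths have zero excess on $D$, and the mean of their first levels is $\pi^*$.
Let $K^*$ be the mean of their constants $K$.

The first two balancing paths start at the same level, and the third at a different one.
The second has a larger $K$ than the first, since it has the same $\alpha$'s and larger rates.
The three vectors $(1,\pi,K)$ are thus linearly independent.

For a small $\kappa>0$, let $P_v^l$ give probability $\kappa w_{lk}/\kappa_{F_k}$ to the branch of $F_k$.
Determine the three balancing probabilities from
\[
\sum_wP^l_v(w)=1,\qquad\sum_wP^l_v(w)\pi_w=\pi^*,\qquad\sum_wP^l_v(w)K_w=K^*+\kappa c_l.
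\]
For $\kappa=0$, all three equal $1/3$.
Choose $\kappa\le\Delta/4$ to be a power of $1/2$ so small that they are all at least $1/4$ and that $\kappa\hat\Phi<\Delta$ on $D$.
The second equation gives $\alpha_v=0$, as required of a flat node.
The third and (\ref{eq:Psi}) give $\Psi_v=\kappa\hat\Phi$ on $D$.
Outside $D$, the $(1,S)$-path forces a violation, so row $1$ gives $\Psi_v\ge\Delta/4\ge\kappa$.
At $v$, switching off in the assigned block is free, and every other switch costs at least $\beta$.

\emph{Minima.}
For $F=\min_{x_i}\Phi$, follow an $(i,S)$-path until the next round assigned to block $i$.
Continue with the node of $\Phi$ at position $0$ of that round.
This node has a negative level, so its predecessor still has $\alpha\ge3\beta$ and can be pinned.
From $x\in D$, a behavior without violations raises $x_i$ until the total is $S$, and then lowers it by any amount.
It reaches exactly the points of $D$ that agree with $x$ outside block $i$.
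Each such behavior costs less than $\Delta$, so no violation is optimal.
The excess is therefore $\gamma^u\kappa\min_{x_i}\hat\Phi$, where $u$ is the length of the path.

\emph{First layer and size.}
Take for $v_i$ the node of $\Phi_i$ in the first round, with a common small $\kappa$.
In the first slot only, change the offset of block $B$ to $-\beta+\eta$.
This changes one price, keeps it positive, and changes no $\alpha_v$, rate or probability.
Both items follow.

It remains to bound the numbers.
Because $c_1=0$, the constant $K$ of a branch depends only on its initial path and on three balancing paths.
So the coefficients of the linear systems have polynomial length.
Every branch has excess at most $2BM$ on $D$.
Hence $\log(1/\kappa)$ need exceed $\max_k\log(1/\kappa_{F_k})$ only by a fixed polynomial in the size of the description.
These increments add up over the nesting levels, and all numbers have polynomial length.
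\end{proof}

\subsection{Reading Binary Digits}\label{sec:digits}

Let $m=\lfloor S/B\rfloor\ge1$ and $X=\{0,\dots,m\}^B\subseteq D$.
Bit $0$ is the least significant bit. All bit positions below are $O(\log m)$.

\begin{lem}\label{lem:three}
Let $B\ge3$.
For each condition $\varphi$ below, $\test{x\in X\text{ and }\varphi}$ is a plain form with $O(\log m)$ terms, and with $O(1)$ terms in case~(a):
\begin{itemize}
\item[(a)] $x_B$ is even;
\item[(b)] $1\le x_B\bmod2^r<2^k$, for given $k\le r$;
\item[(c)] if bit $i$ of $x_B$ is one, then bit $j$ of $x_b$ has a prescribed value, for given $i,j,b$.
\end{itemize}
\end{lem}
\begin{proof}
On functions with values $0$ and $\infty$, sums express conjunctions and minima express existential quantifiers.
Quantifying the other variables in $s(x)\le c$ bounds any partial sum from above.
To express $x_a+x_b\ge c$, pick a third block $j$.
Quantify the variables other than $x_a,x_b,x_j$, require their sum to be at most $0$, and require $s(x)-x_j\ge c$.

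Call a relation $A\subseteq\{0,\dots,m\}^2$ \emph{definable} if $\test{(x_a,x_b)\in A}$ is a plain form for all blocks $a\ne b$.
The relations $u+v\le c$ and $u+v\ge c$ are definable, and so is the full relation.
Definable relations are closed under converse, intersection, and the operation
\begin{equation}\label{eq:comp}
\exists z:\quad(u,z)\in A,\quad(z,v)\in A',\quad u+v+z\le c\qquad(0\le c\le3m).
\end{equation}
For (\ref{eq:comp}), hold $z$ in a third block, and quantify the remaining $B-3$ variables before $z$.
They can then be set to zero, and $3m\le S$ leaves room for $z$.
Each operation adds $O(1)$ terms.
The case $c=3m$ is ordinary composition.

The complement map $\bar u=m-u$ is definable.
Composing with it lets us complement either argument of a relation.
This gives equality, $\le$ and $<$.
With $A$ equality and $A'$ full, (\ref{eq:comp}) gives $2u+v\le c$.
For $e\in\{0,1\}$, we have $2u\le v\le2u+e$ exactly when $2u+\bar v\le m$ and $2\bar u+v\le2m+e$.
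Thus doubling and the map $v\mapsto\lfloor v/2\rfloor$ are definable.
By composition, so is $f_j(u)=2^j\lfloor u/2^j\rfloor$.

With $z=f_1(u)$, the equation $v=u\bmod2$ is equivalent to
\[
\bar u+z+v\le m\quad\text{and}\quad u+\bar z+\bar v\le2m.
\]
Each inequality is an instance of (\ref{eq:comp}), up to complementing an argument.
Hence the map from a number to any one of its bits is definable.

Composition with the full relation extracts the domain of a relation, which is a condition on one variable.
Condition (a) describes the range of doubling.
Condition (b) says $f_r(x_B)=f_k(x_B)<x_B$.
For (c), compose a bit map, one of the relations $u\le v$ and $u+v\le1$, and the converse of a bit map.
If $b=B$, intersect the result with equality and take its domain.
Finally, add the conditions $x_a\le m$ for all $a$.
\end{proof}

With two blocks, there is no third block to hold $z$, but nature's maximum provides a substitute.
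For $B=2$, we first note the plain terms
\begin{equation}\label{eq:lin}
\begin{gathered}
\test{x_2\le c}=\min_{x_1}\test{s(x)\le c},\qquad
S-x_1=\min_{x_2}\big\{(S-s(x))+\test{x_2\le0}\big\},\\
x_1=\min_{x_2}(S-x_2),
\end{gathered}
\end{equation}
together with those obtained by exchanging the blocks.

\begin{lem}\label{lem:two}
Let $B=2$ and $e\in\{0,1\}$.
There is a term $N_j^e(x_b)$, built from $O(j+1)$ terms, which for $x_b\le m$ equals $0$ if bit $j$ of $x_b$ is $e$, and $1$ otherwise.
\end{lem}
\begin{proof}
By (\ref{eq:lin}), any affine function with integer coefficients can be used as a row other than the first.
Define, symmetrically in the two blocks,
\begin{align*}
N_0^e(x_1)&=\min_{x_2}\max\{0,\ x_1-2x_2-e,\ 2x_2+e-x_1\},\\
N_{j+1}^e(x_1)&=\min_{x_2}\big\{N_j^e(x_2)+\max\{0,\ 2x_2-x_1,\ x_1-2x_2-1\}\big\}.
\end{align*}
The choice $x_2=\lfloor x_1/2\rfloor$ is available because $2m\le S$.
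The first line therefore has the stated value.
In the second line, the maximum is $0$ for this choice and at least $1$ for any other.
The claim follows by induction.
\end{proof}

\subsection{Number of Thresholds}

\begin{thm}\label{thm:count}
Fix $B$ and $\gamma$, and let $d$ be as in (\ref{eq:d}).
Every instance of Section~2 has, at each time and mode, an optimal rule with $O(M^d)$ thresholds.
For $B\ge2$ and all large $M$, there is an instance in which every optimal rule for the initial time and mode has $\Omega(M^d)$ thresholds.
It has unit switching costs and prices in $(0,3)$, and its horizon and number of modes depend only on $B$.
\end{thm}
\begin{proof}
\emph{Upper bound.}
Only the cases with $d=B-1$ need proof.
Perform the minimization in (\ref{eq:V}) one coordinate at a time.
Let $U_0=W_t(\cdot,\theta)$, and obtain $U_b$ from $U_{b-1}$ by optimally switching block $b$ alone.
Then $U_B=V_t(\cdot,\theta)$.

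We claim that every $U_b$ is convex along coordinate lines.
For $B=1$, convex sequences are closed under nonnegative combinations, maxima and infimal convolution.
For $B=2$ with known transitions, we use the method of \cite{Zi}.
A function on $\mathbb Z^n$ is $L^\natural$-convex if $f(u)+f(v)\ge f(\lceil\frac{u+v}2\rceil)+f(\lfloor\frac{u+v}2\rfloor)$ for all $u,v$.
This class contains the convex functions of one variable or of the difference of two variables.
It is closed under nonnegative combinations and partial minimization \cite[Chapter~7]{Mu}.
After negating the coordinates of block $2$, all our costs and box constraints are of these two kinds.
So every $U_b$ is $L^\natural$-convex by backward induction, which implies the claim.

Consider a line in direction $b$ on which $U_{b-1}$ is not identically infinite.
Let $\tau^-\le\tau^+$ be the least minimizers on this line of $U_{b-1}+c_b^+(t)a_b$ and of $U_{b-1}-c_b^-(t)a_b$.
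Call them the \emph{endpoints} of the line.
By convexity, it is optimal to project $x_b$ on $[\tau^-,\tau^+]$.
Applying these projections for $b=B,\dots,1$ gives an optimal action.
If it differs from $x$, the last projection that moves makes it an endpoint.
There are at most $2B(M+1)^{B-1}$ endpoints.

\emph{Lower bound.}
Apply Lemma~\ref{lem:real} to a single form $\Phi$, with $\eta<\min(\beta,\gamma\kappa)$.
Let $x\in D$ have $x_B\ge1$, and obtain $x'$ by switching off one server of block $B$.
Suppose that $\Phi(x')=0<\Phi(x)$.
From $x$, action $x'$ has excess $\eta$.
Doing nothing has excess at least $\gamma\kappa$, and any other action has excess at least $\min(2\eta,\beta)$.
So $x'$ is a threshold of every optimal rule.

For $B\ge3$, take $\Phi$ from Lemma~\ref{lem:three}(a).
For $B=2$ with uncertain transitions, take $\Phi=N_0^0(x_2)$.
In both cases every $x\in X$ with $x_B$ odd qualifies, which gives $\Omega(M^B)$ thresholds.
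For $B=2$ with known transitions, take $\Phi=\test{x_2\le0}$ and $x=(i,1)$ with $i<S$.
Each of these forms has $O(1)$ terms.
\end{proof}

\section{Solving Methods}

The parity rule has many thresholds but a short description.
Theorem~\ref{thm:count} therefore leaves open whether some other structure yields a fast algorithm.
We consider the \emph{value problem}: given an instance of Section~2 of size $N$, a state $(x,\theta)$ and an integer $L$, compute $V_1(x,\theta)$ within $2^{-L}$.

\subsection{Backward Induction}

\begin{thm}\label{thm:alg}
For fixed $B$ and $\gamma$, the value problem can be solved in time $M^d\,\poly(N,L)$.
\end{thm}
\begin{proof}
If $B\ge2$, first tabulate $q(\cdot,\lambda)$ for each rate in the input.
Round its first finite value and its successive differences down to multiples of a power of $1/2$ below $2^{-L}/(h(BM+1))$.
This preserves convexity and changes $V_1$ by at most $2^{-L}$.
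All subsequent values have a common denominator of polynomial length.

If $d=B$, tabulate the functions $U_b$ of the previous proof.
Each follows from $U_{b-1}$ by an upward and a downward sweep along every line, as in the grid graph of \cite{AQ2}.
This takes $O(M^B)$ operations per time and mode, once $W_t$ is tabulated.

If $d=B-1$, store only the endpoints of each line and the values of $U_{b-1}$ there.
For a fixed $x$, the value $U_b(x)$ is either $U_{b-1}(x)$ or a stored value plus a switching cost.
Moreover, (\ref{eq:W}) evaluates $V_{t+1}$ at the same $x$.
Any single value can thus be recovered by one backward pass through the times and modes.
Each new endpoint is found by bisection with $O(\log M)$ such evaluations, since the function is convex on the line and its infinite values form an initial segment.
For $B=1$, we use exact arithmetic: each value involves $q$ only at $x$ and at polynomially many stored endpoints, so it has polynomial length.
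\end{proof}

\subsection{Optimality of the Exponent}

The Strong Exponential Time Hypothesis (SETH) \cite{IP} states that, for every $\varepsilon>0$, there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$.
We also use the following theorem of Abboud et al.\ \cite{Ab}.
Under SETH, for every $\varepsilon>0$ there is a $\zeta>0$ such that Subset Sum with $n$ positive integers and target $T$ cannot be solved in time $O(T^{1-\varepsilon}2^{\zeta n})$.

\begin{thm}\label{thm:seth}
Assume SETH, and fix $B\ge2$, $\gamma$ and $\varepsilon\in(0,1)$.
The value problem cannot be solved in time $M^{d-\varepsilon}\poly(N,L)$, even with unit switching costs and prices in $(0,3)$.
\end{thm}
\begin{proof}
As $K_v$ and $\Pi_v$ are computable in polynomial time, approximating $V_v$ amounts to approximating $G_v$.
All gaps below are positive rationals of polynomial length, so a polynomial $L$ suffices.

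In the first two cases, we put one flat node $o$ before the graph of Lemma~\ref{lem:real}, with a uniform transition to $v_1,\dots,v_R$.
It has level $-1$, zero offsets and base price $1-\gamma+\gamma\beta$.
Then $\alpha_o=0$, and the prices in its slot lie between $1-\gamma+\gamma\eta$ and $1$.
Switching off is free at $o$ in all blocks.
The excess from $(M,\dots,M)$ is therefore
\[
G^*=\frac\gamma R\min_x\sum_{i=1}^RG_{v_i}(x).
\]
Take a $k$-CNF formula with $n$ variables and at most $(2n)^k$ clauses, each padded to $k$ literals by repetition.
As in \cite{Wi}, split the variables into $B$ groups of at most $\nu=\lceil n/B\rceil$.

\emph{Case 1: $B\ge3$, known transitions.}
Let $R$ be the number of clauses, and let $r$ be least with $2^r\ge(2R+1)2^k$.
Put $m=2^{\nu+r}-1$ and $M=2Bm$.
Bits $r,\dots,r+\nu-1$ of $x_b$ encode the values of group $b$.
The low bits of $x_B$ will point to a true literal.

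For a clause with literals $\ell_0,\dots,\ell_{k-1}$, require that $x\in X$, that $1\le x_B\bmod2^r<2^k$, and that $\ell_j$ be true whenever bit $j<k$ of $x_B$ is one.
By Lemma~\ref{lem:three}, this requirement is a plain form.
It implies that the encoded assignment satisfies the clause.
Apply Lemma~\ref{lem:real} to these $R$ forms, with $\eta R2^{k+1}<\min(\beta,\gamma\kappa)$.

If the formula is satisfiable, let $x\in X$ encode a solution, with $x_B\bmod2^r=2^k$.
Once the clause is known, lower this remainder to $2^j$, where $\ell_j$ is true.
This gives $G^*\le\gamma\eta2^k$.

Conversely, suppose that $G^*\le\gamma\eta2^{k+1}$.
Then some $x$ has $G_{v_i}(x)\le\eta R2^{k+1}$ for all $i$.
By the choice of $\eta$, each clause's requirement is met by lowering $x_B$ by at most $R2^{k+1}$ and changing nothing else.
Two admissible values of $x_B$ with different quotients by $2^r$ differ by more than $2^r-2^k\ge R2^{k+1}$.
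So all the resulting configurations encode the same assignment, which satisfies every clause.

Since $M=2^{n/B}\poly(n)$, the assumed algorithm would solve $k$-SAT in time $2^{(1-\varepsilon/B)n}\poly(n)$ for every $k$.
This contradicts SETH.
Known transitions are a special case of uncertain ones, so the bound covers both.

\emph{Case 2: $B=2$, uncertain transitions.}
Put $m=2^\nu-1$ and $M=4m$, and let the bits of $x_b$ encode group $b$.
For each literal $\ell$, Lemma~\ref{lem:two} gives a term $N_\ell$ that, on $X$, is $0$ if $\ell$ is true and $1$ otherwise.
Use the single form
\[
\Phi=\max\Big\{0,\ x_1-m,\ x_2-m,\ \max_{\text{clauses }C}\Big(1-k+\sum_{\ell\in C}N_\ell\Big)\Big\}.
\]
It vanishes exactly at the points of $X$ that encode solutions.
Thus $G^*=0$ if the formula is satisfiable, and $G^*\ge\gamma^2\kappa$ otherwise.
We conclude as in Case~1.

\emph{Case 3: $B=2$, known transitions.}
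We accumulate two-point random shifts, an idea used for inventory control in \cite{H}.
Take a Subset Sum instance with $1\le a_1,\dots,a_n\le T$.
Put $S=(n+1)T$ and $M=2S$.
For $c\in\{T-1,T,T+1\}$, use (\ref{eq:lin}) to define the plain terms
\begin{align*}
F_0(x_1)&=\min_{x_2}\{\test{x_2\le S-c}+(S-x_2)\}=\max(c,x_1),\\
F_i'(x_2)&=\min_{x_1}\{2^n(S-s(x))+F_{i-1}(x_1)\},\\
F_i(x_1)&=\min_{x_2}\{\test{s(x)\le S-a_i}+F_i'(x_2)+F_{i-1}(x_1)\}.
\end{align*}
With $u=S-x_2$, these definitions read
\[
F_i(y)=F_{i-1}(y)+\min\{2^n(u-z)+F_{i-1}(z):\ y+a_i\le u\le S,\ 0\le z\le u\}.
\]
The feasible set shrinks as $y$ grows, so each $F_i$ is nondecreasing.
We claim that
\[
F_i(y)=\sum_{A\subseteq\{1,\dots,i\}}\max\Big(c,\ y+\sum_{j\in A}a_j\Big)\qquad\text{for }y\le S-a_1-\dots-a_i.
\]
Assume this for $i-1$.
Then $F_{i-1}$ is $2^n$-Lipschitz on $\{0,\dots,y+a_i\}$.
The expression being minimized is at least $F_{i-1}(y+a_i)$, by this property if $z<y+a_i$ and by monotonicity otherwise.
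Equality holds at $u=z=y+a_i$, which proves the claim.

Apply Lemma~\ref{lem:real} to $\Phi=F_n$, and start at $v_1$ from $x=0$.
Doing nothing costs $\gamma\kappa F_n(0)<\beta$, so it is optimal.
The excess thus determines the integer $F_n(0)$.
The second difference of $F_n(0)$ in $c$, taken at $c=T$, counts the subsets with sum $T$.
Three calls to the assumed algorithm would solve Subset Sum in time $T^{1-\varepsilon}\poly(n,\log T)$, contradicting \cite{Ab}.
\end{proof}

\section{Discussions}

We relate the bounds to the other settings of \cite{W} and state their limits.

\subsection{Stronger and Weaker Assumptions}

The exponent is reduced to the number of server types in \cite{W} in two cases: constant prices with uniform constant switching costs, and varying prices with no switching costs.
Our hard instances have one type, varying prices and uniform constant switching costs.
Under SETH, the reduction therefore does not extend to this combination when $B\ge3$, or when $B=2$ and the transitions are uncertain.

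Our lower bounds also apply to the full model with several types and classes, which contains our instances.
The sweeps of Theorem~\ref{thm:alg} solve that model with $O(M^B)$ evaluations of the service cost per arrival vector, and need no convexity.

\subsection{Scope of the Lower Bounds}

The bounds with $d=B$ use integer server counts, as in the state space of \cite{W}.
With real-valued counts, minimization preserves convexity and switching surfaces exist, although Example~\ref{ex} remains a counterexample to the $2^B$ bound.

Our instances are non-stationary and contain slots without arrivals.
They also have very small transition probabilities and cost gaps.
The theorems concern exact optimality and high precision over a finite horizon.
They do not exclude good approximations with few thresholds, and they make no claim about the stationary infinite-horizon problem.

\section{Conclusion}

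For a fixed number of blocks of identical servers, one job class and a finite horizon, we determined the worst-case order of the number of thresholds of an optimal rule.
Under SETH, we also determined the best exponent for computing the optimal cost to high precision.
One dimension can be saved with one block, or with two blocks and known transitions.
A third block, or uncertainty about the transitions with two blocks, removes the saving.
It remains to be seen whether the same exponents hold when prices and transitions are stationary.

\end{document}
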